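# The Removal Capacity of Budgeted Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting a support vector, without changing the other coefficients, is the simplest way to shrink a kernel model trained by stochastic gradient descent (SGD). Nonparametric Budgeted SGD keeps the rate $O(1/T)$ by making only $O(\log T)$ such removals in $T$ rounds. We ask how many removals this rate really permits. We assume i.i.d. data, fixed regularization, a convex Lipschitz loss, a continuous kernel on a compact domain, and rules that do not know the horizon.

For every distribution, the infimum $\rho^*$ of the fraction of data that must be retained is the least mass of a sub-measure with the same regularized minimizer. Under a regularity condition, which always holds for the Logistic loss, one rule attains $\rho^*$ at rate $O(1/T)$ without knowing the distribution. Under that condition, and if a positive fraction of the data are support vectors, the largest number of removals is, up to constants, the value of a second support vector machine posed on the gradients. The orders $\sqrt T$, $T^{3/4}$ and $T$ all occur.

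## 1 Introduction

An online learner reads its examples one at a time and revises its predictor after each. With a kernel, the predictor is a weighted sum of stored examples, called support vectors, and each of them adds to the cost of every later prediction. SGD is a standard way to train such a predictor [13]. It reaches error $O(1/T)$ on strongly convex objectives [11], but typically stores a constant fraction of the data.

Budgeted SGD [17] caps the number of support vectors, at the price of an error gap in its convergence bound. Le, Nguyen, Nguyen and Phung [7] closed this gap by controlling the frequency of budget maintenance. Their Nonparametric Budgeted SGD (NBSGD) performs maintenance in round $t$ with probability $\min(\beta/t,1)$. For constant $\beta$, this allows $O(\log T)$ maintenance steps in expectation. Their analysis charges each step separately and leaves open whether so few steps are necessary.

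In this paper, we ask for the *removal capacity* of SGD: how many support vectors can be deleted, with the others left untouched, before the rate $O(1/T)$ is lost? The answer is governed by cancellation among the deleted gradients. In the setting of Sec. 3, we prove the following.

- For every distribution, we find the exact threshold $\rho^*$ for the retained fraction. Below it, we find the smallest error gap among rules with a deterministic limit (Cor. 4).
- Under a regularity condition, and if a positive fraction of the data are support vectors, we find the largest number of removals up to constant factors (Thm. 7 and 9).
- Under the same conditions, one distribution-free rule attains both limits. It also attains $\rho^*$ for the Hinge loss with the RBF kernel whenever the inputs have a density (Thm. 9).

The gain over $O(\log T)$ removals can be large. With the Logistic loss, SGD stores every example. If the kernel is universal and both labels are possible at almost every input, then $\rho^*$ tends to zero with the regularization parameter (Thm. 12).

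## 2 Related Work

*Support vector removal.* The Forgetron [4] and the Randomized Budget Perceptron [3] discard support vectors and have mistake bounds. Removal in regularized SGD is analyzed in [17] and [7], which give sufficient conditions only. To our knowledge, no earlier result preserves $O(1/T)$ under a linear number of removals without reweighting, or gives a matching converse. Our Cor. 2 is the kind of improvement one expects from inexact gradient analysis [12]. The later results go beyond it by exploiting cancellation.

*Projection and reweighting.* Methods that modify the surviving coefficients [2, 6, 8, 9, 20] can produce much smaller models. Our lower bounds do not apply to them.

*Editing and balanced subsets.* Steinwart [14] determined limiting fractions of support vectors for exact batch solutions, and [1] reduces these fractions by heuristic editing. Dataset pruning [19] searches offline for a largest subset with small total influence. Tarr and Imai [16] showed that the SVM dual relaxes the largest balanced subset problem. Our Lemma 6 is a version of this known duality. Our rounding step is a deterministic variant of the local pivotal method [5], and keeping a running sum small by Perceptron-type steps is familiar from herding [18].

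## 3 Problem Settings

Let $K$ be a continuous kernel on a compact metric space $\mathcal X$, with $K(x,x)\le1$. Let $\mathcal H$ be its feature space and $\Phi$ its feature map, and write $w(x)=\langle w,\Phi(x)\rangle$. The kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$, as is the case for the RBF kernel.

The examples $z_t=(x_t,y_t)$ are i.i.d. with law $P$. For fixed $\lambda>0$, let $w^*$ minimize

$$f(w)=\frac\lambda2\|w\|^2+\mathbb E\,\ell(w(x),y).$$

The loss $\ell\ge0$ is convex and 1-Lipschitz in its first argument, and $\mathbb E\,\ell(0,y)<\infty$. This covers the Hinge, Logistic, L1 and $\varepsilon$-insensitive losses, but not L2. Fix a measurable subgradient $\ell'$ and put

$$a_w(z)=-\ell'(w(x),y),\qquad e_w(z)=\mathbf 1[a_w(z)\ne0],\qquad g_w(z)=a_w(z)\Phi(x).$$

For the Hinge loss we take $a_w=y\,\mathbf 1[yw(x)<1]$. We write $a^*,e^*,g^*$ when $w=w^*$, and $a_t,e_t,g_t$ for the values at $(w_t,z_t)$.

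SGD with learning rate $1/(\lambda t)$ and removal has $w_1=0$, $I_0=\emptyset$ and

$$w_{t+1}=\frac1{\lambda t}\sum_{s\in I_t}g_s. \tag{1}$$

In round $t$, the index $t$ joins the support set if $e_t=1$. A *removal rule* then permanently deletes any subset of the support set, leaving $I_t$. The rule may be randomized and may use the whole past and $P$, but it is not given a horizon. It is *distribution-free* if it does not use $P$.

Let $\Delta_t$ be the sum of the vectors $g_s$ deleted in round $t$, and let $R_T$ be the number of deletions up to round $T$. As in [7], the model size $|I_T|$ counts repeated inputs separately. A rule has the *ideal rate* if

$$\mathbb E\|w_{T+1}-w^*\|^2=O(1/T)\quad\text{and}\quad \mathrm{Err}(T):=\frac1T\sum_{t=T+1}^{2T}\mathbb E[f(w_t)-f(w^*)]=O(1/T).$$

The second bound covers both the suffix average and a random iterate from the suffix. Unspecified constants may depend on the problem and the rule, but not on $T$. All proofs are in the supplementary material.

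## 4 Budgeted SGD with Removal

We start with a sufficient condition. It charges a deleted group for the norm of its sum, whatever its cardinality.

**Theorem 1.** *Suppose that $\sum_{t\le2T}\|\Delta_t\|\le c\sqrt T$ almost surely, and let $C=4c^2+16$. Then*

$$\mathbb E\|w_{T+1}-w^*\|^2\le\frac C{\lambda^2T},\qquad \mathrm{Err}(T)\le\frac C{\lambda T}.$$

*Moreover, $\mathbb P\big(\max_{t\le2T}\lambda^2t^2\|w_{t+1}-w^*\|^2\ge uT\big)\le C/u$ for all $u>0$.*

**Corollary 2.** *NBSGD with removal keeps the ideal rate when its maintenance probability is raised to $\min(\beta/\sqrt t,1)$, whichever support vectors it removes.*

We next describe everything that a convergent rule can achieve. For a measurable $q(z)\in[0,1]$, let $w_q$ minimize

$$f_q(w)=\frac\lambda2\|w\|^2+\mathbb E[q(z)\ell(w(x),y)].$$

*Thinning by $q$* keeps a new support vector with probability $q(z_t)$ and makes no other removals.

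**Theorem 3.** *If a removal rule has $w_t\to\bar w$ in probability, with $\bar w$ deterministic, then $\bar w=w_q$ for some $q$ with $\mathbb Eq\le\liminf_T\mathbb E|I_T|/T$. Conversely, thinning by $q$ has $w_t\to w_q$ in probability and $\mathbb E|I_T|\le T\,\mathbb Eq$.*

**Corollary 4.** *The minima*

$$\rho^*=\min\{\mathbb Eq: w_q=w^*\},\qquad \Gamma(\rho)=\min\{f(w_q)-f(w^*):\mathbb Eq\le\rho\}$$

*are attained, and the following hold for every $P$.*

*(a) Every rule with $w_t\to w^*$ in probability has $\liminf_T\mathbb E|I_T|/T\ge\rho^*$.*

*(b) For each $\epsilon\in(0,1)$, some rule depending on $P$ has the ideal rate and $\mathbb E|I_T|\le(\rho^*+\epsilon)T$.*

*(c) Among rules with a deterministic limit and $\liminf_T\mathbb E|I_T|/T\le\rho$, the smallest limiting gap is $\Gamma(\rho)$. It is positive exactly when $\rho<\rho^*$.*

*Remark 5.* Mere convergence and the ideal rate therefore have the same threshold. By (1), $\rho^*\ge\lambda\|w^*\|$, so removal alone needs a model of linear size unless $w^*=0$.

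## 5 The Optimal Budget Maintenance Rate

Cor. 4 does not count the removals when they are $o(T)$, and its rule needs to know $P$. To go further, let

$$\omega(w)=\mathbb E\big[|a_w-a^*|+|e_w-e^*|\big],$$

and consider two conditions.

**(R)** The loss is almost surely differentiable at $w^*(x)$, and $\omega(w)\le\Lambda\|w-w^*\|$ for some $\Lambda$ and all $w$.

**(R′)** The loss is Hinge, $K$ is universal, and $\mathbb P(|w^*(x)|=1)=0$.

Condition (R) always holds for the Logistic loss. It holds for L1 and $\varepsilon$-insensitive losses when $y$ has a uniformly bounded conditional density, and for the Hinge loss when $\mathbb P(|yw^*(x)-1|\le u)=O(u)$. Condition (R′) holds for the Hinge loss with the RBF kernel and any input density on $\mathcal X\subset\mathbb R^d$. Indeed, $w^*$ then extends to a real-analytic function vanishing at infinity, so its level sets at $\pm1$ are null.

Define

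$$H_w(v)=\mathbb E\big(e_w-\langle v,g_w\rangle\big)_+,\qquad h(w)=\inf_{v\in\mathcal H}H_w(v).$$

Write $H=H_{w^*}$, $h^*=h(w^*)$ and $\sigma=\mathbb Ee^*$. The central quantity is

$$N(T)=\inf_{v\in\mathcal H}\Big\{T\,H(v)+\sqrt T\,\|v\|\Big\}. \tag{2}$$

**Lemma 6.** *For all $w$ and $u\ge0$,*

$$\max\big\{\mathbb Er:\ 0\le r\le e_w,\ \|\mathbb E[rg_w]\|\le u\big\}=\inf_v\big\{H_w(v)+u\|v\|\big\}.$$

*Moreover, $N(T)\ge\sigma\sqrt T$ and $N(T)/T\to h^*$. Under (R) or (R′), $\rho^*=\sigma-h^*$.*

**Theorem 7.** *Assume (R) and $\sigma>0$. Every removal rule with the ideal rate has $\mathbb ER_T=O(N(T))$.*

*Remark 8.* Problem (2) is a soft-margin SVM that separates the nonzero gradients at $w^*$ from the origin. The harder they are to separate, the more of them cancel.

## 6 Budget Maintenance Strategy

### 6.1 Cancellation strategy

We process the stream in blocks $J=(t,t+n]$. Define

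$$\Psi_J(u)=\max\Big\{\sum_{s\in J}p_s:\ 0\le p_s\le e_s,\ \Big\|\sum_{s\in J}p_sg_s\Big\|\le u\Big\}.$$

This convex program uses only the coefficients and Gram matrix of the block's support vectors.

The procedure $\mathrm{Round}(p)$ turns a solution into a set. While at least two coordinates are fractional, it takes the fractional pair $i,j$ with $\|g_i-g_j\|$ smallest. It labels them so that $\langle d,g_i-g_j\rangle\le0$, where $d$ is the change made so far to $\sum p_sg_s$. It then moves mass from $p_j$ to $p_i$ until one of them is integral. Finally, it rounds up any remaining fractional coordinate and returns $\{s:p_s=1\}$.

**Algorithm 1** SGD with cancellation.

```
Input: λ, K, tolerance τ ∈ (0,1]
t = 1
for s = 1, 2, ... do
    Receive z_s and take the SGD step
    n = s − t;  J = (t, s]
    if n ≥ √t then
        p = a maximizer for Ψ_J(τn/√t);  S = Round(p)
        if ‖Σ_{i∈S} g_i‖ ≤ 2τn/√t  and  |S| ≥ (1 − n/t) Ψ_J(n^{3/4}) then
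            Remove S;  t = s
        else if n = t then
            t = s
```

The first test protects the convergence rate. The second closes a block only when a much looser tolerance would allow few additional removals.

**Theorem 9.** *Alg. 1 is distribution-free and has the following properties.*

*(a) For every $P$ and $T$, the conclusions of Thm. 1 hold with $C=16+256\tau^2$.*

*(b) Under (R) or (R′), $\mathbb E|I_T|/T\to\rho^*$.*

*(c) Under (R) with $\sigma>0$, $\mathbb ER_T=\Theta(N(T))$, and the last iterate satisfies $\mathbb E[f(w_{T+1})-f(w^*)]=O(1/T)$.*

*Remark 10.* By Cor. 4 and Thm. 7, a rule with the ideal rate cannot improve the limit in (b) or the order of $\mathbb ER_T$ in (c), even if it knows $P$.

### 6.2 Perceptron strategy

Alg. 1 solves many convex programs. A cheaper rule uses blocks $(t,t+\lceil\epsilon t\rceil]$, starting from $t=1$, where $\epsilon\in(0,1]$. It sets $D=0$ at the start of each block. When a new support vector has $\langle D,g_s\rangle<1/\epsilon$, the rule marks it and adds $g_s$ to $D$. All marked vectors are removed at the end of the block. They stay in the model until then, so the test needs no additional kernel evaluations.

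**Theorem 11.** *For every $P$ and $T$, this rule satisfies the conclusions of Thm. 1 with $C=16+192/\epsilon^2$. Under (R′), or for the Logistic loss with a universal kernel, $\limsup_T\mathbb E|I_T|/T\le\rho^*+2\epsilon$.*

## 7 Examples

For binary labels, let $\eta(x)=\mathbb P(y=1\mid x)$ and $\pi_w(x)=1/(1+\exp(-w(x)))$.

**Theorem 12.** *Let $K$ be universal.*

*(a) There is an almost surely unique bounded function $\alpha$ with $\lambda w^*=\mathbb E[\alpha(x)\Phi(x)]$. For the Hinge, L1 and $\varepsilon$-insensitive losses, $\rho^*=\mathbb E|\alpha(x)|$ for every $P$.*

*(b) For the Hinge and Logistic losses, respectively,*

$$h(w)=2\,\mathbb E\big[\min(\eta,1-\eta)\mathbf 1[|w(x)|<1]\big],\qquad h(w)=\mathbb E\min\Big(\frac\eta{\pi_w},\frac{1-\eta}{1-\pi_w}\Big).$$

*(c) For the Logistic loss with $0<\eta<1$ almost surely, $\rho^*=1-h^*\to0$ as $\lambda\to0$.*

**Corollary 13.** *For the Logistic loss and the RBF kernel on $[-1,1]^d$, the largest order of $\mathbb ER_T$ compatible with the ideal rate is as follows. Here $x^{(1)}$ is the first coordinate.*

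| Distribution | Removals |
|---|---|
| $y=\operatorname{sign}x^{(1)}$, with $\lvert x^{(1)}\rvert\ge1/2$ almost surely | $\Theta(\sqrt T)$ |
| $y=\operatorname{sign}x^{(1)}$, with $x$ uniform | $\Theta(T^{3/4})$ |
| $\mathbb P(0<\eta<1)>0$ | $\Theta(T)$ |

The first row shows that the exponent in Cor. 2 cannot be improved in general.

The experiments in [7] take $\beta=0.6\,T$, which depends on the horizon. The threshold applies to that choice as well.

**Corollary 14.** *For the three losses of Thm. 12(a) and a universal kernel, suppose $\rho^*>0.094$. Then NBSGD with removal, fixed budget $B$ and $\beta=0.6\,T$ has $\liminf_T\mathbb E[f(w_{T+1})-f(w^*)]>0$.*

## 8 Conclusion

For convex Lipschitz losses and i.i.d. data, we have determined the fraction of examples that kernel SGD must retain when it can only delete support vectors. Under regularity conditions, a distribution-free cancellation rule attains this fraction and the optimal order of removals. Whether such a rule exists for every distribution, including those with mass at a kink of the loss, remains open.

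## References

[1] G. Bakır, L. Bottou, and J. Weston. Breaking SVM complexity with cross-training. *NIPS*, 2004.

[2] D. Calandriello, A. Lazaric, and M. Valko. Efficient second-order online kernel learning with adaptive embedding. *NIPS*, 2017.

[3] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69, 2007.

[4] O. Dekel, S. Shalev-Shwartz, and Y. Singer. The Forgetron: A kernel-based Perceptron on a fixed budget. *NIPS*, 2005.

[5] A. Grafström, N. Lundström, and L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics*, 68, 2012.

[6] A. Koppel, G. Warnell, E. Stump, and A. Ribeiro. Parsimonious online learning with kernels via sparse projections in function space. *JMLR*, 20, 2019.

[7] T. Le, V. Nguyen, T. D. Nguyen, and D. Phung. Nonparametric budgeted stochastic gradient descent. *AISTATS*, 2016.

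[8] Y. Liao, J. Li, S. Liao, Q. Hu, and J. Dang. Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. *AAAI*, 2024.

[9] F. Orabona, J. Keshet, and B. Caputo. Bounded kernel-based online learning. *JMLR*, 10, 2009.

[10] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

[11] A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

[12] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.

[13] S. Shalev-Shwartz, Y. Singer, N. Srebro, and A. Cotter. Pegasos: Primal estimated sub-gradient solver for SVM. *Mathematical Programming*, 127, 2011.

[14] I. Steinwart. Sparseness of support vector machines: Some asymptotically sharp bounds. *NIPS*, 2003.

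[15] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[16] A. Tarr and K. Imai. Estimating average treatment effects with support vector machines. arXiv:2102.11926, 2021.

[17] Z. Wang, K. Crammer, and S. Vucetic. Breaking the curse of kernelization: Budgeted stochastic gradient descent for large-scale SVM training. *JMLR*, 13, 2012.

[18] M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

[19] S. Yang, Z. Xie, H. Peng, M. Xu, M. Sun, and P. Li. Dataset pruning: Reducing training data by examining generalization influence. *ICLR*, 2023.

[20] P. Zhao, J. Wang, P. Wu, R. Jin, and S. Hoi. Fast bounded online gradient descent algorithms for scalable kernel-based online learning. *ICML*, 2012.

# Supplementary Material

We write $\mathbb E_{t-1}$ for expectation given the history before $z_t$ arrives, and $a_s^*,e_s^*,g_s^*$ for $a^*(z_s),e^*(z_s),g^*(z_s)$.

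## A Proofs for Section 4

**Proof of Thm. 1.** We may assume $c>0$, since the case $c=0$ follows by a limit. Put $Y_t=\lambda t(w_{t+1}-w^*)$ and $\xi_t=g_t-\lambda w^*$. By (1),

$$Y_0=0,\qquad Y_t=Y_{t-1}+\xi_t-\Delta_t. \tag{3}$$

The expected loss is 1-Lipschitz and has subgradient $-\lambda w^*$ at $w^*$, so $\|\xi_t\|\le2$. It has subgradient $-\mathbb E_{t-1}g_t$ at $w_t$. Hence

$$\mu_t:=-\langle w_t-w^*,\mathbb E_{t-1}\xi_t\rangle\ \ge\ f(w_t)-f(w^*)-\frac\lambda2\|w_t-w^*\|^2\ \ge\ 0. \tag{4}$$

Let $A=c\sqrt T$, $\nu(Y)=(\|Y\|^2+A^2)^{1/2}$ and $A_t=A-\sum_{s\le t}\|\Delta_s\|\in[0,A]$. Consider the potential $U_t=(\nu(Y_t)+A_t)^2\ge\|Y_t\|^2$.

Since $\nu$ is 1-Lipschitz, $U_t\le(\nu(Y_{t-1}+\xi_t)+A_{t-1})^2$. Put $b=2\langle Y_{t-1},\xi_t\rangle+\|\xi_t\|^2$. The inequality $\sqrt{\nu^2+b}\le\nu+b/(2\nu)$ gives

$$U_t\le U_{t-1}+\Big(1+\frac{A_{t-1}}{\nu(Y_{t-1})}\Big)b.$$

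The factor in parentheses is predictable and lies in $[1,2]$. Therefore

$$\mathbb E_{t-1}U_t\le U_{t-1}-2\lambda(t-1)\mu_t+8.$$

Thus $U_t+8(2T-t)$, for $t\le2T$, is a nonnegative supermartingale starting at $CT$. This proves the maximal inequality and $\mathbb E\|Y_t\|^2\le CT$.

Summing the last display also gives $\sum_{t=T+1}^{2T}\mathbb E\mu_t\le C/(2\lambda)$. For these $t$, we have $\frac\lambda2\mathbb E\|w_t-w^*\|^2\le C/(2\lambda T)$. Now apply (4). ∎

**Proof of Cor. 2.** Draw all maintenance coins $Z_t$ in advance and condition on them. Thm. 1 applies with $c=T^{-1/2}\sum_{t\le2T}Z_t$. The sum has mean and variance $O(\sqrt T)$, so $\mathbb Ec^2=O(1)$. ∎

**Proof of Thm. 3.** Define the bounded functions

$$q_T(z)=\frac1T\sum_{s\le T}\mathbb P(s\in I_T\mid z_s=z),\qquad b_T(z)=\frac1T\sum_{s\le T}\mathbb E\big[a_s\mathbf 1[s\in I_T]\mid z_s=z\big].$$

Then $\mathbb Eq_T=\mathbb E|I_T|/T$. Since $\|w_t\|\le1/\lambda$, we also have $\mathbb E[b_T\Phi]=\lambda\mathbb Ew_{T+1}\to\lambda\bar w$.

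Write $-\partial\ell(\bar w(x),y)=[a^-(z),a^+(z)]$ and

$$d_T(z)=\frac1T\sum_{s\le T}\mathbb E\operatorname{dist}\big(a_{w_s}(z),[a^-(z),a^+(z)]\big).$$

Upper semicontinuity of the subdifferential gives $d_T\to0$ pointwise and boundedly. Because $w_s$ is independent of $z_s$,

$$q_Ta^--d_T\le b_T\le q_Ta^++d_T.$$

Take a subsequence along which $\mathbb Eq_T$ tends to its lower limit and $(q_T,b_T)\to(q,b)$ weakly in $L^2(P)$. Then $0\le q\le1$, $qa^-\le b\le qa^+$ and $\mathbb E[b\Phi]=\lambda\bar w$. These relations give $0\in\partial f_q(\bar w)$, so $\bar w=w_q$.

For the converse, include a coin $\chi\sim\mathrm{Ber}(q(z))$ in the label. Thinning is SGD without removal for the loss $\chi\ell$, whose objective is $f_q$. Apply Thm. 1 with $c=0$. The model size is at most the number of coins equal to 1. ∎

**Proof of Cor. 4.** Each $\lambda w_q$ is a limit of vectors $\lambda w_t$. It therefore lies in the closed absolutely convex hull of $\Phi(\mathcal X)$, which is compact.

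A minimizing sequence for either problem thus has a subsequence with $q_n\to q$ weakly and $w_{q_n}\to w'$ in norm. The functions $f_{q_n}$ converge pointwise to $f_q$ and are uniformly Lipschitz on bounded sets, so $w'=w_q$. Both minima are attained, and (a) and (c) follow from Thm. 3.

For (b), let $q^*$ attain $\rho^*$ and thin by $q=(1-\epsilon)q^*+\epsilon$. Then $f_q=(1-\epsilon)f_{q^*}+\epsilon f$. Hence $w_q=w^*$ and $f(w)-f(w^*)\le(f_q(w)-f_q(w^*))/\epsilon$. Apply Thm. 1 to $f_q$ as above. ∎

## B Proofs for Section 5

**Proof of Lemma 6.** Apply the minimax theorem to

$$\mathbb Er-\langle v,\mathbb E[rg_w]\rangle+u\|v\|,$$

with $r$ in the weakly compact convex set $\{0\le r\le e_w\}\subset L^2(P)$. Minimizing over $v$ imposes the norm constraint, and maximizing over $r$ gives $H_w(v)+u\|v\|$.

Taking $u=T^{-1/2}$ and $r=ue^*$ gives $N(T)\ge\sigma\sqrt T$. The limit of $N(T)/T$ follows from (2).

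Under (R) or (R′), the loss is almost surely differentiable at $w^*(x)$. So $\lambda w^*=\mathbb Eg^*$, and $w_q=w^*$ exactly when $\mathbb E[(1-q)g^*]=0$. An optimal $q$ vanishes where $e^*=0$. Substituting $r=e^*-q$ gives $\rho^*=\sigma-h^*$. ∎

**Proof of Thm. 7.** Let $D_T=\sum_{t\le T}\Delta_t$. By (R) and the ideal rate, $\sum_{s\le T}\mathbb E\omega(w_s)=O(\sqrt T)$. By (3),

$$D_T=\sum_{s\le T}(g_s^*-\lambda w^*)+\sum_{s\le T}(g_s-g_s^*)-Y_T.$$

The first sum has bounded, centered, independent terms. All three parts therefore have expected norm $O(\sqrt T)$.

For any $v$, each removed index satisfies $1\le(e_s-\langle v,g_s\rangle)_++\langle v,g_s\rangle$. Summing gives

$$R_T\le\sum_{s\le T}(e_s-\langle v,g_s\rangle)_++\|v\|\,\|D_T\|.$$

The $s$-th summand has expectation at most $H(v)+(1+\|v\|)\mathbb E\omega(w_s)$. So $\mathbb ER_T\le TH(v)+C_1\sqrt T(1+\|v\|)$, with $C_1$ independent of $v$. Take the infimum over $v$ and use $\sqrt T\le N(T)/\sigma$. ∎

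## C Proofs for Section 6

**Proof of Thm. 9(a).** Every block has $n\le t$, so $t^{-1/2}\le\sqrt{2/s}$ for each of its indices $s$. Summing over the blocks completed by round $2T$ gives

$$\sum_{\text{blocks}}\frac n{\sqrt t}\le\sum_{s\le2T}\sqrt{2/s}\le4\sqrt T. \tag{5}$$

Thm. 1 applies with $c=8\tau$. ∎

The remaining parts need two lemmas.

**Lemma 15.** *There is a nondecreasing $\vartheta(n)=o(\sqrt n)$, depending only on the kernel and its domain, such that on any block of length $n$ the set $S=\mathrm{Round}(p)$ satisfies*

$$|S|\ge\sum_sp_s,\qquad \Big\|\sum_{s\in S}g_s-\sum_sp_sg_s\Big\|\le\vartheta(n).$$

*Proof.* Each transfer preserves $\sum p_s$ and reduces the number of fractional coordinates. By the choice of labels, it increases $\|d\|^2$ by at most $\|g_i-g_j\|^2$.

Cover the compact set $\{a\Phi(x):|a|\le1,\ x\in\mathcal X\}$ by $k(\delta)$ sets of diameter at most $\delta$. While more than $k(\delta)$ coordinates are fractional, the closest pair is within distance $\delta$. So $\|d\|^2\le\delta^2n+4k(\delta)$ after all transfers. The last rounding adds at most 1 to the norm. Take $\vartheta(n)=1+\inf_{\delta>0}(\delta^2n+4k(\delta))^{1/2}$. ∎

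The blocks of Alg. 1 depend on the data, so we control all candidates at once. Fix $\theta\in(0,1)$. A *window* is an integer interval $J=(t,t+n]$ with $t\ge\theta T$, $t+n\le T$ and $\sqrt t\le n\le t$.

Call a deterministic function $r$, possibly depending on $T$, *admissible* if

$$0\le r\le e^*,\qquad\|\mathbb E[rg^*]\|\le T^{-1/2},\qquad\mathbb E[r|a_w-a^*|]\le\Lambda\|w-w^*\|\ \text{ for all }w,$$

with $\Lambda$ independent of $T$. Put $M_J=\sum_{s\in J}r(z_s)g_s$ and $m_J=\sum_{s\in J}r(z_s)e_s$. Scaling the weights $r(z_s)e_s$ shows that

$$\Psi_J(u)\ge\min(1,u/\|M_J\|)\,m_J. \tag{6}$$

**Lemma 16.** *Run Alg. 1 and let $r$ be admissible.*

*(i) Over all windows, $\max_J\|M_J\|=O_P(\sqrt T)$. With probability tending to 1, every window has $\Psi_J(n^{3/4})\ge m_J$.*

*(ii) Suppose that $r$ does not depend on $T$ and $\mathbb E[rg^*]=0$. For each $\delta\in(0,1)$, with probability tending to 1, every window with $n\ge\delta T$ has $\Psi_J(\delta\sqrt T)\ge(1-\delta)^2m_J$.*

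*Proof.* (i) The maximal inequality of Thm. 1 gives

$$\zeta:=\sqrt T\max_{\theta T\le t<T}\|w_{t+1}-w^*\|=O_P(1).$$

Split each $r(z_s)g_s$ into its conditional mean and a martingale difference of norm at most 2. Inside a window, each conditional mean has norm at most $(1+\Lambda\zeta)/\sqrt T$. Their sum has norm at most $(1+\Lambda\zeta)\sqrt n$. Doob's inequality bounds all martingale sums by $O_P(\sqrt T)$, which proves the first claim.

Pinelis's inequality [10] states that a sum of $n$ Hilbert-space martingale differences, each of norm at most $b$, has norm at least $u$ with probability at most $2\exp(-u^2/(2nb^2))$. Take $u=n^{3/4}/2$ and a union bound over at most $T^2$ windows, each with $n\ge\sqrt{\theta T}$. With probability tending to 1, both parts of every $M_J$ have norm at most $n^{3/4}/2$. Apply (6).

(ii) We perturb the weights slightly so as to cancel most of $M_J$. Let $G=\mathbb E[r\,g^*\otimes g^*]$ and $W=(\ker G)^\perp$. For $v\in\ker G$, we have $\mathbb E[r\langle v,g^*\rangle^2]=0$. Since $\mathcal H$ is separable and $r\le e^*$, it follows that $\Phi(x)\in W$ almost surely on $\{r>0\}$.

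For $\kappa>0$, let $Q=\kappa(G+\kappa)^{-1}$. As $\kappa\to0$, these contractions tend to zero pointwise on $W$, and hence uniformly on its compact subsets. So

$$\gamma_\kappa:=\sup\{\|Q\phi\|:\phi\in\Phi(\mathcal X)\cap W\}\to0.$$

Apply $Q$ to the decomposition in (i). The martingale differences now have norm at most $2\gamma_\kappa$, and the conditional means have norm at most $\gamma_\kappa\Lambda\zeta/\sqrt T$. Thus $\max_J\|QM_J\|=\gamma_\kappa\,O_P(\sqrt T)$, uniformly in $\kappa$. Given $\delta'>0$, fix $\kappa$ so that this maximum is at most $\delta\sqrt T/2$ with probability at least $1-\delta'$ for all large $T$.

Define

$$G_J=\frac1n\sum_{s\in J}r(z_s)\,g_s\otimes g_s,\qquad v_J=\frac1n(G+\kappa)^{-1}M_J.$$

Over windows with $n\ge\delta T$, part (i) gives $\max_J\|v_J\|=o_P(1)$.

We also have $\max_J\|G_J-G\|=o_P(1)$ over these windows. Replacing $g_s$ by $g_s^*$ changes every $nG_J$ by at most $2\sum_{s\le T}r(z_s)|a_s-a_s^*|=O_P(\sqrt T)$. After this replacement, the strong law for Hilbert–Schmidt operators applies to all partial sums.

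Now take $p_s=(1-\delta)\,r(z_s)e_s\,(1-\langle v_J,g_s\rangle)$. When $\|v_J\|\le\delta$, we have $0\le p_s\le e_s$ and $\sum p_s\ge(1-\delta)^2m_J$. Furthermore,

$$\sum_{s\in J}p_sg_s=(1-\delta)\Big[QM_J+(G-G_J)(G+\kappa)^{-1}M_J\Big].$$

The second term is $o_P(\sqrt T)$ uniformly over these windows. The failure probability is therefore at most $\delta'+o(1)$, and $\delta'$ was arbitrary. ∎

**Proof of Thm. 9(b).** Under either condition, $\omega$ is bounded and $\omega(w)\to0$ as $w\to w^*$. By (a),

$$\sum_{s\le T}\mathbb E\omega(w_s)=o(T). \tag{7}$$

Hence $\mathbb E|I_T|=\sigma T-\mathbb ER_T+o(T)$. By Cor. 4(a) and Lemma 6, it suffices to prove $\liminf\mathbb ER_T/T\ge h^*$. We may assume $h^*>0$. Fix $\theta\in(0,1/4)$.

*Choice of weights.* There is an admissible $r$, independent of $T$, with $\mathbb E[rg^*]=0$ and $\mathbb Er\ge(1-\theta/4)h^*$. Under (R), take the maximizer in Lemma 6 with $u=0$.

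Under (R′), universality implies that this maximizer satisfies $\mathbb E[ra^*\mid x]=0$. Multiply it by the indicator of $\big||w^*(x)|-1\big|>u_0$. This preserves the constraint and loses arbitrarily little mass for small $u_0>0$. On the remaining support, $a_w=a^*$ whenever $\|w-w^*\|\le u_0$, so $\Lambda=1/u_0$ works.

*The blocks are short.* Choose $v$ with $H(v)\le(1+\theta/4)h^*$. Consider the windows with $n=\lceil\theta t\rceil\ge\theta^2T$. By (7) and the strong law, uniformly over these windows and in probability,

$$\frac{m_J}n\to\mathbb Er,\qquad\frac1n\sum_{s\in J}(e_s-\langle v,g_s\rangle)_+\to H(v).$$

Apply Lemma 16(ii) with $\delta=\tau\theta^2/8$, noting that $\tau n/\sqrt t\ge\delta\sqrt T$. Also use weak duality, $\Psi_J(u)\le\sum_J(e_s-\langle v,g_s\rangle)_++u\|v\|$. With probability tending to 1, all these windows satisfy

$$\Psi_J(\tau n/\sqrt t)\ge\big((1-\theta/4)^2h^*-o(1)\big)n,\qquad \Psi_J(n^{3/4})\le\big((1+\theta/4)h^*+o(1)\big)n.$$

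Since $(1-\theta/4)^2>(1-\theta)(1+\theta/4)$, Lemma 15 shows that they pass the second test. They pass the first because $\vartheta(n)=o(\sqrt T)$.

*Counting removals.* On this event, every block starting at $t\in[\theta T,(1-2\theta)T]$ ends by passing both tests, at a length $n\le\lceil\theta t\rceil\le2\theta t$. By the second test and Lemma 16(i), with probability tending to 1 each such block removes at least $(1-2\theta)m_J$ vectors. These blocks cover $(2\theta T,(1-2\theta)T]$. Therefore

$$R_T\ge(1-2\theta)(1-4\theta)(1-\theta/4)\,h^*T-o_P(T).$$

Since $R_T\ge0$, the same leading constant bounds $\liminf\mathbb ER_T/T$ from below. Let $\theta\to0$. ∎

**Proof of Thm. 9(c).** By (R) and (4), $f(w_t)-f(w^*)\le(\Lambda+\lambda/2)\|w_t-w^*\|^2$. This gives the last-iterate bound. The upper bound on $\mathbb ER_T$ is Thm. 7.

For the lower bound, let $\theta=1/8$ and $J_0=(T/4,T/2]$. Every block meeting $J_0$ is a window. For large $T$, each such block ends by passing both tests, because at $n=t$ the second is trivial and the first follows from $\vartheta(t)\le\tau\sqrt t$. It therefore removes at least

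$$\max\big\{\Psi_J(\tau n/\sqrt t),\ (1-n/t)\Psi_J(n^{3/4})\big\} \tag{8}$$

vectors. The weights $p_s=\tau e_s/\sqrt T$ are feasible for the first term. So $R_T\ge\tau T^{-1/2}\sum_{J_0}e_s$, and $\mathbb ER_T\ge c_1\sqrt T$ for some $c_1>0$.

By Lemma 6, there is an admissible $r$ with $\mathbb Er=N(T)/T$. If $n\le t/2$, bound the second term of (8) by Lemma 16(i). If $n>t/2$, then $\tau n/\sqrt t\ge\tau\sqrt{T/32}$, and we bound the first term using (6) and $\max_J\|M_J\|=O_P(\sqrt T)$. Hence, for some $c_2>0$ and all large $T$, with probability at least $0.9$,

$$R_T\ge c_2\sum_{s\in J_0}r(z_s)e_s\ge c_2\Big(\sum_{s\in J_0}r(z_s)-\sum_{s\le T}|e_s-e_s^*|\Big).$$

The first sum in parentheses has mean $(1/4+o(1))N(T)\to\infty$ and variance at most its mean. It exceeds $N(T)/5$ with probability at least $0.9$. The second has mean $O(\sqrt T)$, so it is $O(\sqrt T)$ with probability at least $0.9$.

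Thus $\mathbb ER_T\ge c_3N(T)-c_4\sqrt T$ with $c_3>0$. Together with $\mathbb ER_T\ge c_1\sqrt T$, this gives $(1+c_4/c_1)\mathbb ER_T\ge c_3N(T)$. ∎

**Proof of Thm. 11.** Each mark increases $\|D\|^2$ by at most $2/\epsilon+1\le3/\epsilon$. Since $n\ge\epsilon t$, the deleted sum has norm at most $\sqrt{3n/\epsilon}\le(\sqrt3/\epsilon)\,n/\sqrt t$. By (5), Thm. 1 applies with $c=4\sqrt3/\epsilon$.

Suppose a block has $m$ marks, and let $D^{(s)}$ be the value of $D$ before round $s$. Expanding the final $\|D\|^2\ge0$ gives $-\sum_{\text{marked}}\langle D^{(s)},g_s\rangle\le m/2$. Hence

$$\sum_{s\in J}\big(e_s-\epsilon\langle D^{(s)},g_s\rangle\big)_+=\sum_{\text{marked}}\big(1-\epsilon\langle D^{(s)},g_s\rangle\big)\le(1+\epsilon/2)\,m.$$

Since $D^{(s)}$ is predictable, the $s$-th term on the left has conditional mean at least $h(w_s)$. In both stated cases, $h$ is continuous at $w^*$ by Thm. 12(b) and dominated convergence.

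The completed blocks cover at least $T/(1+\epsilon)-O(1)$ rounds. Therefore

$$\liminf_T\frac{\mathbb ER_T}T\ge\frac{h^*}{(1+\epsilon)(1+\epsilon/2)}\ge h^*-2\epsilon.$$

Equation (7) holds for this rule too, and $\rho^*=\sigma-h^*$ finishes the proof. ∎

## D Proofs for Section 7

**Proof of Thm. 12.** For bounded $b$, universality implies that $\mathbb E[b\Phi]=0$ exactly when $\mathbb E[b\mid x]=0$ almost surely.

(a) The general representer theorem [15, Thm. 5.8] gives $\lambda w_q=\mathbb E[qa\Phi]$ for some measurable $a(z)\in-\partial\ell(w_q(x),y)$. For $q=1$, call this selection $a^\circ$ and put $\alpha=\mathbb E[a^\circ\mid x]$. If $w_q=w^*$, then $\mathbb E[qa\mid x]=\alpha$, so $\mathbb Eq\ge\mathbb E|\alpha|$.

For the three losses, the endpoints of each subdifferential lie in $\{-1,0,1\}$. So $\operatorname{sign}a^\circ$ also belongs to $-\partial\ell(w^*(x),y)$. Put

$$b=(a^\circ\operatorname{sign}\alpha)_+,\qquad q=\frac{b\,|\alpha|}{\mathbb E[b\mid x]},$$

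with $q=0$ where $\alpha=0$. Since $\mathbb E[b\mid x]\ge|\alpha|$, we have $0\le q\le1$. Also $\mathbb E[q\operatorname{sign}a^\circ\mid x]=\alpha$. Thus $w_q=w^*$ and $\mathbb Eq=\mathbb E|\alpha|$.

(b) By Lemma 6, $h(w)$ is the maximum of $\mathbb Er$ subject to $0\le r\le e_w$ and $\mathbb E[ra_w\mid x]=0$. This can be solved separately at each $x$. For the Hinge loss, the two labels must contribute equal masses, and both are available exactly when $|w(x)|<1$. For the Logistic loss, $a_w(x,1)=1-\pi_w$ and $a_w(x,-1)=-\pi_w$. A total mass $m$ must therefore split as $m\pi_w\le\eta$ and $m(1-\pi_w)\le1-\eta$.

(c) Here $\sigma=1$. By universality, the Logistic risk of $w^*$ tends to the Bayes Logistic risk as $\lambda\to0$. The excess is the mean Kullback–Leibler divergence between $\mathrm{Ber}(\eta)$ and $\mathrm{Ber}(\pi_{w^*})$. Pinsker's inequality gives $\pi_{w^*}\to\eta$ in probability. The integrand in (b) is at most 1 and tends to 1 in probability. ∎

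**Proof of Cor. 13.** By Thm. 7 and 9, it suffices to compute the order of $N(T)$. Since $\|w^*\|\le1/\lambda$, we have $(1+\exp(1/\lambda))^{-1}\le ya^*\le1$. For $K(x,x')=\exp(-\gamma\|x-x'\|^2)$, the function $v_0(x)=x^{(1)}\exp(-\gamma\|x\|^2)$ belongs to $\mathcal H$.

In the first row, $H(Lv_0)=0$ for large $L$, so $N(T)=\Theta(\sqrt T)$.

In the second row, $H(Lv_0)=O(1/L)$, and $L=T^{1/4}$ gives $N(T)=O(T^{3/4})$. Conversely, every $v$ is $\sqrt{2\gamma}\|v\|$-Lipschitz. Take $x$ with $x^{(1)}>0$ and $2\sqrt{2\gamma}\|v\|x^{(1)}\le1$, and let $x'$ be its reflection in $\{x^{(1)}=0\}$. Then $v(x)-v(x')\le1$, so $\langle v,g^*\rangle\le1/2$ at one of the two points. Hence $H(v)\ge c/(1+\|v\|)$ for a constant $c>0$, and $N(T)=\Omega(T^{3/4})$.

In the third row, $h^*>0$ by Thm. 12(b). ∎

**Proof of Cor. 14.** The model grows beyond $B$ only when the maintenance coin is zero. Therefore

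$$\mathbb E|I_T|\le B+\sum_{t\le T}(1-0.6\,T/t)_+=\big(0.4-0.6\ln(5/3)+o(1)\big)T\le0.094\,T$$

for large $T$. By universality and Thm. 12(a), some $v\in\mathcal H$ has $\sup_x|v(x)|\le1$ and $\lambda\langle v,w^*\rangle=\mathbb E[\alpha v]>0.094$. By (1), $\lambda\langle v,w_{T+1}\rangle\le|I_T|/T$ on every run. So $\mathbb E\|w_{T+1}-w^*\|$ stays bounded away from zero, and strong convexity gives the claim. ∎
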